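# Minimax drift estimation for diffusions under ordinary smooth noise, known or unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary scalar diffusion with unknown drift $b$ and unknown diffusion coefficient $\sigma$ is recorded $N$ times, at step $\delta=N^{-\gamma}$ with $0<\gamma<1$, under i.i.d. additive errors. The functions $b$ and $\sigma$ are bounded and Hölder of orders $\alpha\ge1$ and $\alpha+1$. The errors are centred, have an exponential moment and are ordinary smooth of order $\beta>3/2$, as for the Laplace law. We determine the minimax squared risk for $b$ on a compact interval. Suppose first that the error density is known, positive and regular, and that $\beta\le\alpha+3/2$. As $\gamma$ decreases, the rate is successively $(N\delta)^{-2\alpha/(2\alpha+1)}$, $\delta^{\alpha/2}$ and $(N\delta^{-3/4})^{-2\alpha/(2\alpha+2\beta+5)}$. If the density is an unknown member of an ordinary smooth class and $\alpha\ge\beta+1$, the rate is the larger of the preceding one and $\delta^\alpha$. Our bounds match up to constants in the first regime and, for known errors, in the third. Elsewhere they match up to $N^{o(1)}$.

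**Running title:** Minimax rates for noisy diffusions

**Keywords:** deconvolution; drift; minimax rate; noisy data; unknown error distribution.

## 1 Introduction

Let $(X_t)$ be the stationary solution of
$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t ,$$
and let the data be
$$Y_k=X_{k\delta}+\varepsilon_k,\qquad k=1,\dots,N,$$
where the errors are i.i.d. with density $f$ and independent of $X$. We want to recover $b$ on $[0,1]$ without knowing $\sigma$. Throughout, $\delta=N^{-\gamma}$ with $0<\gamma<1$, and $T=N\delta$.

Schmisser (2011) averages the data over blocks of length about $\delta^{-1/2}$ and applies penalised least squares. For a drift of regularity $\alpha$, her risk bound is $T^{-2\alpha/(2\alpha+1)}+\delta^{1/2}$. The first term is the optimal rate without noise (Hoffmann, 1999). In her simulations, Laplace errors behave much like Gaussian ones, which she attributes to the central limit theorem. This leaves open what the noise really costs, and whether averaging discards useful information.

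We answer these questions for ordinary smooth errors of order $\beta>3/2$. Put
$$\gamma_1=\frac4{2\alpha+5}>\gamma_2=\frac2{\alpha+\beta+1}>\gamma_3=\frac4{4\alpha+4\beta+7}.$$
Under the assumptions of Section 2, the minimax squared risk is as follows. A star means that the bounds match up to $N^{o(1)}$; otherwise they match up to constants.

| Range | $f$ known, $\beta\le\alpha+3/2$ | $f$ unknown, $\beta\le\alpha-1$ |
|---|---|---|
| $\gamma\ge\gamma_1$ | $T^{-2\alpha/(2\alpha+1)}$ | same |
| $\gamma_2\le\gamma<\gamma_1$ | $\delta^{\alpha/2}$ (⋆) | same (⋆) |
| $\gamma_3<\gamma<\gamma_2$ | $(N\delta^{-3/4})^{-2\alpha/(2\alpha+2\beta+5)}$ | same (⋆) |
| $\gamma\le\gamma_3$ | $(N\delta^{-3/4})^{-2\alpha/(2\alpha+2\beta+5)}$ | $\delta^{\alpha}$ (⋆) |

A block mean locates the process to within $\delta^{1/4}$, which explains the second row. To see finer detail, we deconvolve single observations, but only when the preceding block mean places the process near the point of interest. The response is an average of later observations. These two uses of averaging multiply the effective sample size by $\delta^{-3/4}$. An unknown error law can be learnt from neighbouring observations down to the scale $\delta^{1/2}$. Below that scale, a shift of the oscillations of $b$ can be absorbed by the phase of the characteristic function of the noise.

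Lee *et al.* (2017) study pre-averaged kernel estimators of the drift. Maillet and Szymanski (2024) combine pre-averaging with Richardson extrapolation to obtain upper bounds for the invariant density under Gaussian noise. Ruzayqat *et al.* (2026) use weak-form instrumental variables, and our first estimator is of that type. We know of no published minimax lower bound for the present problem that reflects the noise.

We borrow several other ideas. Deconvolution in regression is due to Fan and Truong (1993), and its local polynomial form to Delaigle *et al.* (2009). Recovering the coefficients from the action of the generator follows Gobet *et al.* (2004), whose low-frequency drift exponent is the formal case $\delta=1$, $\beta=0$ of our third rate. Our estimator of the error law uses the identity of Kotlarski (1967), as in Li and Vuong (1998). Revealing the path at the ends of blocks is a device of Gloter and Jacod (2001).

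Section 2 lists the assumptions and Section 3 the approximation tools. Section 4 defines the estimators and states the results. Section 5 gives examples. The proofs occupy Section 6 and the Appendix.

## 2 Model and assumptions

The norm $\|g\|_{C^\nu}$ is the sum of the suprema of the derivatives of order less than $\nu$ and of the Hölder constant, of order $\nu-\lceil\nu\rceil+1$, of the last one. Fix $\alpha\ge1$, $\beta>3/2$ and a constant $B$, large enough in terms of $\alpha$ and $\beta$.

**Assumption 1.** The pair $(b,\sigma)$ belongs to the class $\Sigma$ defined by
$$\|b\|_{C^\alpha}\le B,\quad \|\sigma\|_{C^{\alpha+1}}\le B,\quad \sigma\ge1/B,\quad b(x)\operatorname{sign}x\le-1/B\ \text{ for }|x|\ge B .$$

Write $a=\sigma^2/2$, $L=a\partial^2+b\partial$ and $P_t=e^{tL}$. The process is reversible, with invariant density $\pi\propto a^{-1}\exp\int_0^x b/a$. Uniformly over $\Sigma$, this density is bounded in $C^\alpha$, bounded below on compact sets, and has exponential tails. Muckenhoupt's criterion gives a uniform spectral gap. The absolute regularity coefficients decay faster than any power (Pardoux and Veretennikov, 2001).

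Let $f^*(\xi)=\mathbb Ee^{i\xi\varepsilon_1}$ and $\langle\xi\rangle=1+|\xi|$.

**Assumption 2.** $\mathbb E\varepsilon_1=0$, $f\le B$ and $\mathbb Ee^{|\varepsilon_1|/B}\le B$.

**Assumption 3.** $|f^*(\xi)|\ge B^{-1}\langle\xi\rangle^{-\beta}$ for all $\xi$.

The next assumption serves only for lower bounds.

**Assumption 4.** The density $f$ is positive. The map $x\mapsto\ell(x)=f(\cdot-x)/f$, with values in $L^2(f)$, has $C^{\beta-1/2}$ norm at most $Ce^{CR^2}$ on $[-R,R]$, for all $R\ge1$.

The last assumption serves only when $f$ is unknown.

**Assumption 5.** $|(f^*)'|\le B|f^*|$.

Let $\mathcal F$ be the set of densities satisfying Assumptions 2, 3 and 5. Define
$$\mathcal R_N(f)=\inf_{\hat b}\sup_{\Sigma}\mathbb E\int_0^1(\hat b-b)^2 ,$$
and define $\mathcal R_N(\mathcal F)$ in the same way, with the supremum over $\Sigma\times\mathcal F$. Four scales appear:
$$h_1=T^{-1/(2\alpha+1)},\quad h_2=\delta^{1/4},\quad h_3=(N\delta^{-3/4})^{-1/(2\alpha+2\beta+5)},\quad h_4=\delta^{1/2}.$$
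Note that $h_i=h_{i+1}$ when $\gamma=\gamma_i$.

All bounds are for large $N$. Constants are uniform over the classes and over $x\in[0,1]$. A quantity is *negligible* if it is $O(N^{-k})$ for every $k$.

## 3 Approximation tools

Set $p=\lceil\delta^{-1/2}\rceil$, $\Delta=p\delta$ and $\rho=\sqrt\Delta$, so that $\rho\asymp p^{-1/2}\asymp h_2$. Cut the sample into $n=\lfloor N/4p\rfloor$ consecutive groups of size $4p$. Statistics are written for the first group, and $\mathbb E_n$ denotes their average over all groups. Let $\bar Y=p^{-1}\sum_{j\le p}Y_j$.

Fix a nonzero $\varpi\ge0$ in $C_c^\infty(1,2)$, symmetric about $3/2$. Put
$$w_i=\frac{\varpi(i/p)}{\sum_k\varpi(k/p)},\quad w_i'=\frac{-\varpi'(i/p)}{\sum_k\varpi(k/p)},\quad S=\sum_iw_iP_{i\delta},\quad S'=\sum_iw_i'P_{i\delta}.$$
These weights are $O(1/p)$ and vanish unless $p<i<2p$. They satisfy $\sum w_i=1$ and $\sum w_i'=0$.

**Lemma 1.** *Let Assumptions 1 and 2 hold.*

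*(a) The operator $S'-\Delta SL$ has negligible norm on $L^2(\pi)$.*

*(b) If $U$ is a function of the path and the errors in one group, then*
$$\operatorname{Var}(\mathbb E_nU)\le \frac Cn\,\mathbb E|U|^2+\frac CT\,\mathbb E|\mathbb E(U\mid X_0)|^2\le \frac CT\,\mathbb E|U|^2 .$$

*(c) Let $D=|\bar Y-X_0|+\sup_{t\le4\Delta}|X_t-X_0|$. Then $\mathbb E(D^k\mid X_t)\le C_k\rho^k$ for $t\le4\Delta$. For $\lambda\ge\rho$,*
$$\mathbb E\big[(1+|\bar Y-x|/\lambda)^{-2}D^k\big]\le C_k\lambda\rho^k .$$

Let $\phi(z)=e^{iz}$, $u=S\phi$ and $v=SL\phi=Lu$. Let $X^z$ be the diffusion started at $z$.

**Lemma 2.** *For $t\le1$, the map $z\mapsto X_t^z-z$, with values in $L^q(\mathbb P)$, has $C^\alpha$ norm at most $C_q\sqrt t$. Moreover,*
$$\|u\|_{C^{\alpha+2}}+\|v\|_{C^\alpha}\le C,\qquad \|u-\phi\|_\infty\le C\Delta,$$
$$b=\frac{\operatorname{Im}(\bar v\,u'')}{\operatorname{Im}(\overline{u'}\,u'')},\qquad \operatorname{Im}(\overline{u'}\,u'')=1+o(1). \tag{1}$$

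Fix a positive Schwartz function $K$ with spectrum in $[-1,1]$, and put
$$K_{l,h}(z)=\frac1h\Big(\frac{z-x}h\Big)^lK\Big(\frac{z-x}h\Big).$$
Fix $\chi\in C_c^\infty(-2,2)$ with $0\le\chi\le1$ and $\chi=1$ on $[-1,1]$.

For $\psi(z)=\int e^{i\xi z}\hat\psi(\xi)d\xi$ with compact spectrum, let $\psi^\sharp(y)=\int e^{i\xi y}\hat\psi(\xi)f^*(\xi)^{-1}d\xi$. Then
$$\mathbb E\psi^\sharp(z+\varepsilon_1)=\psi(z).$$
Likewise, let $\phi^\sharp=\phi/f^*(1)$. For a polynomial $q$, the same identity defines a polynomial $q^\sharp$, whose coefficients depend polynomially on the moments of $\varepsilon_1$.

## 4 Estimation

The constants $C_1,C_2,C_3$ below are fixed and large enough. Put $r=\lceil\alpha\rceil-1$.

### 4.1 Risk of the estimators: known noise

**Coarse scales.** For $C_1\rho\le h\le1$ and $0\le l\le r$, let
$$\hat m_l(q)=\mathbb E_n\Big[K_{l,h}(\bar Y)\sum_i\big(\Delta^{-1}w_i'Y_{p+i}-w_iq^\sharp(Y_{p+i})\big)\Big].$$
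Minimise $\max_l|\hat m_l(q)|$ over polynomials of degree at most $r$ with $|q^{(k)}(x)|\le B$ for all $k\ge0$. The value of the minimiser at $x$ is $\check b_h(x)$.

**Fine scales.** Let $N^{-1}\le h\le\rho$. For $p<j\le2p$, define
$$R_j=\sum_iw_i\phi^\sharp(Y_{j+i}),\qquad R_j'=\sum_iw_i'\phi^\sharp(Y_{j+i}),$$
$$\zeta_{0,j}=\Delta\psi^\sharp(Y_j),\qquad \zeta_{1,j}=\psi^\sharp(Y_j)R_j-(\psi\phi)^\sharp(Y_j),\qquad \zeta_{2,j}=\psi^\sharp(Y_j)R_j'.$$
With $\Gamma=\chi((\bar Y-x)/\lambda)$, put
$$Z_i(\psi,\lambda)=\mathbb E_n\Big[\frac\Gamma p\sum_{j=p+1}^{2p}\zeta_{i,j}\Big],\qquad Z_{i,l}=Z_i(K_{l,h},C_3\rho).$$
These statistics estimate weighted local moments of
$$g_0=\Delta,\qquad g_1=u-\phi,\qquad g_2=\Delta v.$$

For $i=1,2$, let $\hat q_i(z)=\sum_{k\le r+2}\theta_k((z-x)/h)^k$, where $\theta$ minimises
$$\max_{l\le r+2}\Big|Z_{i,l}-\Delta^{-1}\sum_k\theta_kZ_{0,l+k}\Big|\quad\text{over complex }|\theta_k|\le C_2\Delta. \tag{2}$$
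In (1), replace $u$ by $\phi+\hat q_1$, replace $v$ by $\hat q_2/\Delta$, and replace the denominator by its maximum with $1/2$. Evaluate at $x$ and project on $[-B,B]$. This defines $\hat b_h(x)$.

**Theorem 1.** *Under Assumptions 1 and 2, for $C_1\rho\le h\le1$,*
$$\mathbb E|\check b_h(x)-b(x)|^2\le C\Big(h^{2\alpha}+\frac1{Th}\Big). \tag{3}$$
*Under Assumptions 1–3, for $N^{-1}\le h\le\rho$,*
$$\mathbb E|\hat b_h(x)-b(x)|^2\le C\Big(h^{2\alpha}+\frac{\delta^{3/4}}{Nh^{2\beta+5}}\Big). \tag{4}$$
*Hence, under Assumptions 1–3, $\mathcal R_N(f)\le C\max\{h_1,\min(h_2,h_3)\}^{2\alpha}$.*

### 4.2 Optimality of the rates

**Theorem 2.** *Let $f$ satisfy Assumption 4 with $3/2<\beta\le\alpha+3/2$.*

*(i) For every $\gamma$, $\mathcal R_N(f)\ge C^{-1}h_1^{2\alpha}$.*

*(ii) If $\gamma\ge\gamma_2$, then $\mathcal R_N(f)\ge N^{-\tau}h_2^{2\alpha}$ for every $\tau>0$.*

*(iii) If $\gamma<\gamma_2$, then $\mathcal R_N(f)\ge C^{-1}h_3^{2\alpha}$.*

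**Corollary 1.** *Let the errors be Laplace, and let $\gamma<2/(\alpha+3)$. There is $\tau>0$ with the following property. Every estimator that depends only on the means over fixed disjoint blocks of length at least $(\log N)^2$ has maximal risk over $\Sigma$ at least $N^\tau\mathcal R_N(f)$.*

### 4.3 Unknown noise

Fix a large integer $m$. For a function $\Phi$ of $l$ variables, cut the first third of the sample into groups of $lm^2+1$ observations, labelled $Y_0,\dots,Y_{lm^2}$ within each group. Let $\hat E[\Phi]$ be the average over these groups of
$$\sum_{k=1}^m(-1)^{k-1}\binom mk\Phi(Y_0-Y_{k^2},Y_0-Y_{2k^2},\dots,Y_0-Y_{lk^2}).$$

If $\gamma\ge\gamma_2$, use $\check b_h$ with $h=\max(h_1,C_1\rho)$. Replace each moment $\mathbb E\varepsilon_1^l$ by $\hat E[y_1\cdots y_l]$, projected on a bounded interval containing all its possible values.

If $\gamma<\gamma_2$, take $h=N^\tau\max(h_3,h_4)$ with $\tau>0$ small. Compute $\hat b_h$ from the last third of the sample, with two changes. First, replace $f^*$ by
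$$\tilde f^*(\xi)=\exp\int_0^\xi\frac{\hat E[iy_2e^{ity_1}]}{\hat E[e^{ity_1}]}\,dt,\qquad |\xi|\le2/h .$$
Both averages use $l=2$, and we set $\hat b_h=0$ if the denominator vanishes.

Second, let the width $\lambda$ depend on the frequency. Write $K_{l,h}=\sum_\omega\psi_\omega$ over $\omega=1,2,4,\ldots\le2/h$. The pieces are given by the Fourier multipliers $\chi(\xi)$ for $\omega=1$ and $\chi(\xi/\omega)-\chi(2\xi/\omega)$ for $\omega\ge2$. In (2), use
$$Z_{i,l}=\sum_\omega Z_i(\psi_\omega,\lambda_\omega),\qquad \lambda_\omega=N^\tau\max(\rho,1/\omega). \tag{5}$$
Each cutoff is then much wider than the wavelength it multiplies, so it does not amplify the error in $\tilde f^*$.

**Theorem 3.** *Let $\alpha\ge\beta+1$ and $h_*=\max\{h_1,\min(h_2,h_3),h_4\}$. For every $\tau>0$,*
$$N^{-\tau}h_*^{2\alpha}\le\mathcal R_N(\mathcal F)\le N^{\tau}h_*^{2\alpha}.$$
*The factor $N^\tau$ can be replaced by a constant if $\gamma\ge\gamma_2$, and the factor $N^{-\tau}$ if $\gamma\ge\gamma_1$. The bound $\mathcal R_N(\mathcal F)\ge N^{-\tau}\delta^\alpha$ holds for every $\alpha\ge1$.*

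**Remark 1.** Schmisser's estimator adapts to Besov regularity, allows unbounded drifts and needs only a Lipschitz $\sigma$. Ours use the class parameters and are analysed over $\Sigma$, although the proof of (3) needs no more regularity of $\sigma$ than hers. We do not determine the subpolynomial factors in the starred entries of the table.

## 5 Examples

Let $f_\beta$ be the density with characteristic function $(1+\xi^2)^{-\beta/2}$. The Laplace density is $f_2$.

**Lemma 3.** *The density $f_\beta$ belongs to $\mathcal F$, and $|f_\beta(y+t)/f_\beta(y)-1|\le C|t|^{1/2}$ for all $y$ and $|t|\le10$. It satisfies Assumption 4 if $\beta-1/2$ is not an integer. In all cases it satisfies Assumption 4 with any $\beta'\in(3/2,\beta)$ in place of $\beta$.*

For Laplace errors and $\alpha=3$, the thresholds are $4/11$, $1/3$ and $4/27$. The table gives the exponent of $1/N$ in the risk.

| $\gamma$ | Bound of Schmisser (2011) | $f$ known | $f$ unknown |
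|---|---|---|---|
| $1/2$ | $0.25$ | $3/7$ | $3/7$ |
| $1/4$ | $0.125$ | $0.475$ | $0.475$ |
| $1/10$ | $0.05$ | $0.43$ | $0.3$ |

A Gaussian density satisfies Assumption 4 for every $\beta$, since $\ell(x)(y)=e^{xy-x^2/2}$ in the standard case. For uniform errors, only (3) applies.

## 6 Proofs

### 6.1 Proof of Theorem 1

We use one elementary fact twice. Let $\mathsf m$ be an affine map whose linear part has a bounded inverse. If $\hat\theta$ minimises $|\hat{\mathsf m}|$ over a set containing $\theta^*$, then
$$|\hat\theta-\theta^*|\le C\big(|\mathsf m(\theta^*)|+\sup|\hat{\mathsf m}-\mathsf m|\big). \tag{6}$$

**Proof of (3).** Apply the Markov property at time $\Delta$, and apply Lemma 1(a) to $z\mapsto z$. Up to a negligible term that does not depend on $q$,
$$\mathbb E\hat m_l(q)=\sum_iw_i\,\mathbb E\big[K_{l,h}(\bar Y)(b-q)(X_{\Delta+i\delta})\big].$$
The Taylor polynomial $q^*$ of $b$ at $x$ satisfies $|b-q^*|(z)\le C|z-x|^\alpha$. Since $|X_t-x|\le|\bar Y-x|+2D$, Lemma 1(c) gives $|\mathbb E\hat m_l(q^*)|\le Ch^\alpha$.

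Use the basis $((z-x)/h)^k$. By Lemma 1(c), replacing $\bar Y$ and $X_{\Delta+i\delta}$ by $X_0$ changes the linear part of $-\mathbb E\hat m$ by $O(\rho/h)$. Its matrix is therefore
$$\int y^{l+k}K(y)\pi(x+hy)\,dy+O(\rho/h),$$
which has a bounded inverse when $C_1$ is large.

Let $U$ be the statistic averaged in $\hat m_l(q)$. As $\sum w_i'=0$, the sum $\sum w_i'Y_{p+i}$ is bounded by $CD+|\sum w_i'\varepsilon_{p+i}|$. Hence $\mathbb EU^2\le C/(h\Delta)$. Conditioning first at time $\Delta$ gives $\mathbb E|\mathbb E(U\mid X_0)|^2\le C/h$. By Lemma 1(b), $\operatorname{Var}\hat m_l(q)\le C/(Th)$. The map $\hat m$ is affine on a finite-dimensional cube, so the same bound holds for $\mathbb E\sup_q|\hat m-\mathbb E\hat m|^2$. Now (6) gives (3).

**Proof of (4).** We need two lemmas.

**Lemma 4.** *Let $0\le d\le C$, with $d\ge1/C$ on $[x-h,x+h]$. Suppose that the statistics used in (2) satisfy*
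$$\mathbb E\Big|Z_{i,l}-\int K_{l,h}\,g_i\,d\Big|^2\le \mathsf s^2,\qquad i\le2,\quad l\le2r+4 .$$
*Then $\mathbb E|\hat b_h(x)-b(x)|^2\le C(h^{2\alpha}+\mathsf s^2h^{-4})$.*

*Proof.* By Lemma 2, $|g_1|\le C\Delta$ and $|g_1''|\le C$, so $|g_1'|\le C\rho$. As $h\le\rho$, the Taylor polynomials of $g_1$ and $g_2$, of degrees $r+2$ and $r$, are admissible in (2). Their remainders are at most $C|z-x|^{\alpha+2}$ and $C\Delta|z-x|^\alpha$.

The matrix $(\int K_{l+k,h}\,d)_{l,k}$ is uniformly positive definite. By (6), the root mean square errors of the coefficients are at most $C(h^{\alpha+2}+\mathsf s)$ and $C(\Delta h^\alpha+\mathsf s)$. Thus $u'(x)$, $u''(x)$ and $v(x)$ are estimated with error at most $C(h^\alpha+\mathsf sh^{-2})$. The map defining $\hat b_h(x)$ is bounded, and is Lipschitz on a fixed neighbourhood of the true values. ∎

Say that $\psi$ has *frequency* $\omega\in[1,N]$ if $\psi(z)=\omega k(\omega(z-x))$, where $k$ lies in a fixed bounded set of Schwartz functions with spectrum in $[-2,2]$. Put
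$$G(z)=\frac1p\sum_{j=p+1}^{2p}\mathbb E(\Gamma\mid X_{j\delta}=z).$$

**Lemma 5.** *Let $\psi$ have frequency $\omega$, and let $\lambda\ge\max(\rho,1/\omega)$. Then $\mathbb EZ_i(\psi,\lambda)-\int\psi g_i\pi G$ is negligible, and*
$$\operatorname{Var}Z_i(\psi,\lambda)\le C\lambda^3\omega^{2\beta+1}/N .$$

*Proof.* The variables $\Gamma$, $Y_j$ and $(R_j,R_j')$ involve disjoint sets of errors. The Markov property at $j\delta$ and Lemma 1(a) give the mean.

Put $\psi^\circ=\psi\cdot(\phi-\phi(x))$. Let $V_j$ be $\Delta$, $R_j-\phi(x)$ or $R_j'$ for $i=0,1,2$ respectively. Then
$$\zeta_{i,j}=\psi^\sharp(Y_j)V_j-\mathbf 1_{i=1}(\psi^\circ)^\sharp(Y_j). \tag{7}$$
Plancherel's identity gives $\|\psi^\sharp\|_2^2\le C\omega^{2\beta+1}$ and $\|(\psi^\circ)^\sharp\|_2^2\le C\omega^{2\beta-1}$.

Condition on $X$ and on all errors outside the second quarters of the groups. This fixes every $\Gamma$ and every $V_j$, and the $np$ summands become independent. Since $f\le B$, the expected conditional variance is at most
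$$\frac{C\omega^{2\beta+1}}N\max_j\mathbb E\big[\Gamma^2(\lambda^2+|V_j|^2)\big]\le\frac{C\lambda^3\omega^{2\beta+1}}N,$$
by Lemma 1(c).

The conditional mean is $\mathbb E_nU$. Here $U$ is the average over $j$ of $\Gamma\psi(X_{j\delta})$ times $\Delta$, $R_j-\phi(X_{j\delta})$ or $R_j'$. Given the past at $j\delta$, this last factor has second moment $O(\Delta)$. Its conditional mean is $g_i(X_{j\delta})=O(\Delta)$, up to a term negligible in $L^2$. Lemma 1(b) gives
$$\operatorname{Var}(\mathbb E_nU)\le C\omega\Delta^2/T\le C\omega/N .$$
Finally, $\lambda^3\omega^{2\beta}\ge1$. ∎

Take $\omega=1/h$ and $\lambda=C_3\rho$. By Lemma 1(c), $G\ge1/2$ on $[x-\rho,x+\rho]$. Lemma 4 then applies with $d=\pi G$ and $\mathsf s^2=C\rho^3/(Nh^{2\beta+1})$, which proves (4).

For the last assertion, use $h=\max(h_1,C_1\rho)$ if $\gamma\ge\gamma_2$, and $h=h_3$ otherwise. ∎

### 6.2 Proof of Theorem 2

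Fix a smooth function $c$ with $|c|\le1$, $c=0$ on $[-2,2]$ and $c(x)=-\operatorname{sign}x$ for $|x|\ge3$. Fix a nonzero $\Psi\in C_c^\infty(0,1)$ and a small $c_0>0$. Sums over $i$ run over $0\le i<\lfloor1/h\rfloor$.

We use Assouad's lemma (Tsybakov, 2009, Theorem 2.12) in the following form. Suppose that the drift on $[ih,(i+1)h]$ depends only on $\theta_i\in\{0,1\}$, and that its two versions are at squared $L^2$ distance at least $h^{2\alpha+1}/C$. If neighbouring hypotheses have squared Hellinger distance at most $1$, the minimax risk is at least $h^{2\alpha}/C'$.

For (i), take $h=h_1$, $\sigma=\sqrt2$ and $b=c+c_0h^\alpha\sum_i\theta_i\Psi'(x/h-i)$. By Girsanov's theorem, the Kullback divergence between neighbouring laws of the whole path is at most $Cc_0^2Th^{2\alpha+1}+o(1)$. This classical argument proves (i).

For (ii) and (iii), fix an integer $m\ge\beta$ and a small $\vartheta>0$. In this subsection only, take $p=\lfloor(\vartheta/\delta)^{1/2}\rfloor$, $\Delta=p\delta$ and $\rho=\sqrt\Delta$, so that $p\rho^2\le\vartheta$. For $N^{-1}\le h\le\rho$, put
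$$\eta=h/\rho,\qquad\mu=h^{\beta-3/2}.$$
For $\theta_i\in[0,1]$, define
$$\frac1{a_\theta(x)}=1+c_0h^{\alpha+1}\sum_i\theta_i\Psi^{(m+2)}(x/h-i),\qquad b_\theta=a_\theta'+ca_\theta .$$
These models belong to $\Sigma$ and have the required separation. They all have the same invariant density $\pi\propto\exp\int_0^xc$, because $L=\pi^{-1}\partial(\pi a_\theta\partial)$.

**Proposition 1.** *For $\vartheta$ small enough, the Fisher information of the data for each $\theta_i$ is at most*
$$Cc_0^2\,Th^{2\alpha+1}\eta^7(\eta^m+\mu)^2,$$
*uniformly in $\theta$. The constant does not depend on $c_0\le1$.*

Take $h=h_3$ in case (iii). In case (ii), take $h=N^{-\tau'}h_2\le h_3$ with $\tau'$ arbitrarily small. In both cases $\eta$ is at most a negative power of $N$, so $\eta^m\le\mu$ for large $m$. The information is then at most
$$Cc_0^2N\delta^{-3/4}h^{2\alpha+2\beta+5}\le Cc_0^2 .$$
The squared Hellinger distance along an edge is at most a quarter of the largest information on it. Assouad's lemma completes the proof. ∎

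#### 6.2.1 Proof of Proposition 1

**Step 1: reduction to one block.** Give each time window $[l\Delta,(l+1)\Delta]$ its own copy of $\theta_i$. The score is the sum of the scores for these copies. Split this sum according to $l$ modulo $3$.

For one residue class, place each window in the middle of a block of three windows, extending the sample at both ends if necessary. Reveal $X$ at the ends of the blocks, which can only increase the information. The block scores are now martingale differences. The total information is thus at most $C(T/\Delta)I$, where $I$ is the information in one block when the parameter varies only in its middle window.

Measure time in units of $\Delta$, and space in units of $\rho$ with origin at $ih$. The observations are only translated. We keep the letters $X,a,c,\pi,P_t$ for the rescaled objects, so that still $c=\pi'/\pi$. The block is $[0,3]$, with observation times $t_j=j/p$, $1\le j\le3p$. The perturbed cell is $[0,\eta]$. On it, $\pi$ equals a constant $\bar\pi\asymp\rho$, and everywhere $\pi(x)\ge\bar\pi e^{-|x|}$.

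Let $J(x_0,y,z)$ be the density of $(X_0,(Y_j),X_3)$, and let $J_0(x_0,z)$ be that of $(X_0,X_3)$. A dot denotes the derivative in the parameter, so $I=\int\dot J^2/J$.

**Step 2: an orthogonal expansion.** Put $F_X(y)=\prod_jf(y_j-\rho X_{t_j})$. Then $J=J_0\,\mathbb E(F_X\mid X_0=x_0,X_3=z)$. Jensen's inequality for $t\mapsto1/t$ gives
$$I\le\mathbb E\Big[J_0(X_0,X_3)^{-2}\int\frac{\dot J(X_0,y,X_3)^2}{F_X(y)}\,dy\Big]. \tag{8}$$

Freeze the path in (8), with endpoints $x_0,z$ and values $x_j=X_{t_j}$. Write
$$\frac{f(\cdot-\rho x)}{f(\cdot-\rho x_j)}=1+r_j(x).$$
Here $r_j(x)$ is a centred element of $L^2(f(\cdot-\rho x_j))$. Expanding the product gives $J/F_X=\sum_AJ_A$, over subsets $A$ of $\{1,\dots,3p\}$. The term $J_A$ contains the factors $r_j$ for $j\in A$. Different subsets are orthogonal in $L^2(F_X)$, so the inner integral in (8) equals $\sum_A\|\dot J_A\|^2$.

Fix $A$ and let $k=|A|$. Define $U_t$ by starting from the Dirac mass at $x_0$, evolving by $P$, and tensoring with $r_j$ at each time $t_j$, $j\in A$. Define $\tilde U_t$ in the same way, backwards from the Dirac mass at $z$ at time $3$. Let $\mathsf D=a\partial$. Duhamel's formula, reversibility and an integration by parts give
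$$\dot J_A=c_0h^{\alpha+1}\bar\pi\int_1^2\!\!\int\Psi^{(m+2)}(x/\eta)\;\mathsf DU_t(x)\otimes\mathsf D\tilde U_t(x)\,dx\,dt. \tag{9}$$

**Step 3: smooth functions with small remainders.** Let $Q_t$ be the semigroup generated by $\mathsf D(\partial+c)$. Since $L=(\partial+c)\mathsf D$,
$$\mathsf DP_t=Q_t\mathsf D,\qquad \partial_tQ_t=\mathsf DP_{t/2}(\partial+c)Q_{t/2}. \tag{10}$$

Put $\mu(x)=\min(1,\mu e^{|x|})$. We have $h^\alpha\le\mu$ because $\beta\le\alpha+3/2$, and $c$ vanishes on $[-1/\rho,1/\rho]$. Hence
$$\|a-1\|_\infty+\|a'\|_\infty\le C\mu,\qquad\|a''\|_\infty\le C,\qquad|c(x)|+|c'(x)|\le C\mu(x). \tag{11}$$
Let $\mathsf n_t$ be the centred Gaussian density of variance $2t$.

**Lemma 6.** *Fix $\kappa>1$. Let $k_t$ be the Lebesgue kernel of $P_t$ or of $Q_t$. For $0<t\le3$ and $j=0,1$,*
$$|\partial_x^j(k_t(x,y)-\mathsf n_t(x-y))|\le C\mu(x)t^{-j/2}\mathsf n_{\kappa t}(x-y).$$
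*The kernel of $P_3$ is at least $C^{-1}\mathsf n_{3/\kappa}(x-y)$.*

Put $M=\max(1,\mu^{1/m}/\eta)$. For a Hilbert-valued function $F$ and a weight $w\ge0$, write $F\prec w$ if $F=F_0+F_1$ with
$$\|F_0^{(l)}(x)\|\le M^lw(x)\quad(0\le l\le m),\qquad\|F_1(x)\|\le\mu(x)w(x).$$
Write $F\prec_1w$ if both $F\prec w$ and $\mathsf DF\prec w$. The following rules hold.

1. We have $a,1/a,c\prec C$. If $F\prec w$ and $\tilde F\prec\tilde w$, then $F\otimes\tilde F\prec Cw\tilde w$ by Leibniz's formula. The same holds for $\prec_1$.

2. If $F\prec w$, then $t^{j/2}\partial^jP_tF\prec C\,\mathsf n_{\kappa t}*w$ for $j=0,1$, and likewise for $Q_t$. Indeed, take $\partial^j\mathsf n_t*F_0$ as the smooth part. The remainder is controlled by Lemma 6 and $\mu(y)\le\mu(x)e^{|x-y|}$. By (10), $F\prec_1w$ implies $P_tF\prec_1C\,\mathsf n_{\kappa t}*w$.

3. If only $\|F\|\le w$, then $P_tF\prec_1Ct^{-(m+1)/2}\mathsf n_{\kappa t}*w$ for $t\le1$. Here the smooth parts are $\partial^j\mathsf n_t*F$. Dirac masses are allowed.

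4. If $F\prec w$, then integrating the smooth part by parts $m$ times gives
$$\Big\|\int\Psi^{(m)}(x/\eta)F(x)\,dx\Big\|\le C\eta(\eta^m+\mu)\sup_{[0,1]}w .$$

We also have
$$r_j\prec_1\Omega(|\cdot-x_j|),\qquad\Omega(y)=C\rho(1+y)e^{C\rho^2y^2}. \tag{12}$$
To see this, put $s=\beta-1/2$ and mollify $\ell$ at scale $h$ with a compactly supported kernel of order $m$. Up to a factor $Ce^{Cx^2}$, Assumption 4 bounds:

- $\ell(x)-1$ by $|x|$;
- the mollification error by $h^s$, and its derivative by $h^{s-1}=\mu$;
- the $l$-th derivative of the mollified map by $\max(1,h^{s-l})$.

Rescaling multiplies an $l$-th derivative by $\rho^l$. Since $h^s\le\rho\mu$, and $\rho^l\max(1,h^{s-l})\le\rho M^{l-1}$ for $1\le l\le m+1$, (12) follows.

**Step 4: the time integral gains two derivatives.** Define weights $w_t,\tilde w_t$ like $U_t,\tilde U_t$, replacing $P_t$ by convolution with $\mathsf n_{\kappa t}$ and $r_j$ by its weight in (12).

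The times indexed by $A$ leave a gap of length at least $1/(k+1)$ in $[0,1]$, and another in $[2,3]$. Use pointwise kernel bounds until that gap, Rule 3 across it, and Rules 1 and 2 afterwards. This gives
$$U_t\prec_1C^{k+1}w_t,\qquad\tilde U_t\prec_1C^{k+1}\tilde w_t\qquad(1\le t\le2).$$

The same times cut $[1,2]$ into at most $k+1$ intervals. On one of them, $(t',t'')$, put $q=\mathsf DU_t$ and $\tilde q=\mathsf D\tilde U_t$. By (10) and Rule 2,
$$q,\quad (t-t')^{1/2}q',\quad (t-t')\partial_tq\ \prec\ C^{k+1}w_t .$$
The analogous bounds hold for $\tilde q$, with $t''-t$ in place of $t-t'$.

On $[0,1]$ we have $c=0$, so $\partial_tq=aq''$ and $\partial_t\tilde q=-a\tilde q''$. Therefore
$$(q\otimes\tilde q)''=2q'\otimes\tilde q'+a^{-1}\big(\partial_tq\otimes\tilde q-q\otimes\partial_t\tilde q\big).$$
The singularity $((t-t')(t''-t))^{-1/2}$ of the first term has a bounded integral. On the first half of the interval, write the bracket as $\partial_t(q\otimes\tilde q)-2q\otimes\partial_t\tilde q$. On the second half, write it as $-\partial_t(q\otimes\tilde q)+2\partial_tq\otimes\tilde q$. The exact derivatives give boundary terms, and the other terms carry a factor of at most $C/(t''-t')$.

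Now integrate (9) by parts twice in $x$, which gives a factor $\eta^2$, and apply Rules 1 and 4 to each term. With $\Lambda=c_0h^{\alpha+1}\eta^3(\eta^m+\mu)$, we obtain
$$\|\dot J_A\|\le C^{k+1}\bar\pi\Lambda\sup_{t\in[1,2],\,x\in[0,1]}w_t(x)\tilde w_t(x). \tag{13}$$

**Step 5: summation.** We have
$$w_t(x)\tilde w_t(x)=\mathsf n_{\kappa t}(x-x_0)\,\mathsf n_{\kappa(3-t)}(z-x)\;\mathbb E\prod_{j\in A}\Omega(|\mathsf B_{t_j}-x_j|),$$
where $\mathsf B$ is a Brownian motion of variance $2\kappa$ pinned at $(0,x_0)$, $(t,x)$ and $(3,z)$.

Let $\Xi=\sup_{[0,3]}|X|$ for the frozen path. Uniformly in $t$ and $x$, the variable $\max_j|\mathsf B_{t_j}-x_j|$ is stochastically dominated by $1+3\Xi+\zeta$, where $\zeta$ has a fixed sub-Gaussian law. Also $1+C\Omega(y)^2\le e^{C'\rho^2(1+y^2)}$. By Jensen's inequality and $p\rho^2\le\vartheta$,
$$\sum_AC^{|A|}\big(\mathbb E_\zeta\,\Omega(1+3\Xi+\zeta)^{|A|}\big)^2\le\mathbb E_\zeta\big(1+C\Omega(1+3\Xi+\zeta)^2\big)^{3p}\le Ce^{C\vartheta\Xi^2} \tag{14}$$
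for small $\vartheta$, with $C$ independent of $\vartheta$.

The quantity $(x-x_0)^2/t+(z-x)^2/(3-t)$ dominates both $(z-x_0)^2/3$ and $(x-x_0)^2/2$. Split $\kappa^{-1}=\kappa^{-2}+(\kappa^{-1}-\kappa^{-2})$ and use the lower bound of Lemma 6. For some $c_\kappa>0$,
$$\frac{\mathsf n_{\kappa t}(x-x_0)\,\mathsf n_{\kappa(3-t)}(z-x)}{J_0(x_0,z)}\le\frac C{\pi(x_0)}\exp\Big(\frac{\kappa-\kappa^{-2}}{12}(z-x_0)^2-c_\kappa x_0^2\Big). \tag{15}$$

Let $V=\sup_{t\le3}|X_t-X_0|$. Then $\Xi\le|X_0|+V$, and $\mathbb E(e^{c_1V^2}\mid X_0)\le C$ for an absolute $c_1>0$. Choose $\kappa$ close to $1$, and then $\vartheta$ small. Combining (8) and (13)–(15),
$$I\le C\Lambda^2\int\frac{\bar\pi^2}{\pi(x_0)}e^{-c_\kappa x_0^2}\,dx_0\le C\rho\Lambda^2 .$$
Multiplying by $CT/\rho^2$ proves the proposition. ∎

### 6.3 Proof of Theorem 3

#### 6.3.1 Upper bound

**Lemma 7.** *Let $\alpha\ge\beta+1$, and let $m$ be large enough in terms of $\alpha$ and $\tau$.*

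*(a) For fixed $l$, $\ \mathbb E|\hat E[y_1\cdots y_l]-\mathbb E\varepsilon_1^l|^2\le C(N^{-1}+\delta^{\alpha+2})$.*

*(b) Let $\gamma<\gamma_2$, $h=N^\tau\max(h_3,h_4)$ and $e=f^*/\tilde f^*-1$. Outside an event of negligible probability, for all $|\xi|\le2/h$,*
$$|e(\xi)|\le C\big(N^{\tau-1/2}\langle\xi\rangle^{2\beta+1}+\langle\xi\rangle\delta^{(\alpha+2)/2}\big)=o(1).$$

Suppose first that $\gamma\ge\gamma_2$. Estimating the moments changes $\hat m_l$ by at most a constant times the largest moment error, multiplied by
$$\mathbb E_n\Big[|K_{l,h}(\bar Y)|\sum_iw_i(1+|Y_{p+i}-x|^r)\Big].$$
This factor has bounded mean and variance at most $C/(Th)$. The moment errors are bounded, with mean square $O(h^{2\alpha})$. So (3) remains valid.

Now let $\gamma<\gamma_2$. By absolute regularity, we may treat the first and last thirds of the sample as independent, at a negligible cost. Condition on $\tilde f^*$ in the event of Lemma 7(b).

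The responses $R_j,R_j'$ are multiplied by the constant $1+e(1)=1+O(\Delta)$. Multiply $u$ and $v$ by the same constant. Lemmas 2, 4 and 5 remain true after this change.

Fix $\omega$ and write $\psi=\psi_\omega$, $\lambda=\lambda_\omega$. Then $\psi$ has frequency $\omega$. Since $\omega\le2/h$ and $h_3\le h\le\rho$,
$$\lambda^3\omega^{2\beta+1}/N\le CN^{3\tau}h^{2\alpha+4}. \tag{16}$$
For $|z-x|\le\lambda/2$, the difference $1-G(z)$ is negligible. The integral of $|\psi|$ over the remaining $z$ is also negligible. By Lemma 5, the statistic built with the true $\psi^\sharp$ therefore estimates $\int\psi g_i\pi$ with mean square error bounded by the right side of (16).

Let $\mathcal E$ be the Fourier multiplier $e$. By (7), using $\tilde f^*$ adds to $\zeta_{i,j}$ the term
$$(\mathcal E\psi)^\sharp(Y_j)V_j-\mathbf 1_{i=1}(\mathcal E\psi^\circ)^\sharp(Y_j). \tag{17}$$
With $\bar e=N^{\tau-1/2}\omega^{2\beta+1}+\omega\delta^{(\alpha+2)/2}$, we have
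$$\|\mathcal E\psi\|_2\le C\bar e\,\omega^{1/2},\qquad\|\mathcal E\psi^\circ\|_2\le C\bar e\,\lambda\omega^{1/2}.$$

*Variance due to (17).* Condition as in Lemma 5. The expected conditional variance is bounded as there. For the conditional mean, use $\mathbb E(\Gamma^2|V_j|^2\mid X_{j\delta})\le C\lambda^2$ and Lemma 1(b). Its variance is at most $C\lambda^2\omega\bar e^2/T$.

As $\alpha>5/2$, we have $\omega^{2\beta+2}/N\le Ch_3^{2\alpha+3}\rho^{-3}\le C\rho^5$. Hence $\bar e^2\le CN^{2\tau}\rho\,\delta\,\omega^{2\beta}$. This variance is thus at most $CN^{2\tau}$ times the left side of (16).

*Bias due to (17).* Up to a negligible term, the bias is
$$\int(\mathcal E\psi)\,\pi G\bar V-\mathbf 1_{i=1}\int(\mathcal E\psi^\circ)\,\pi G,\qquad\bar V\in\{\Delta,\ u-\phi(x),\ \Delta v\}. \tag{18}$$
We show that $\pi G\bar V$ and $\pi G$ have little Fourier mass near $\omega$.

Say that a function has *size* $w(z)$ if, on each interval $[z,z+m/\omega]$, it equals $F_0+F_1$ with
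$$|F_0^{(k)}|\le Cw(z)\min(1,\lambda)^{-k}\quad(0\le k\le m),\qquad|F_1|\le Cw(z)\omega^{-\alpha}.$$
Sizes multiply. By Taylor's formula, $\pi$ has size $1$ and $\bar V$ has size $\lambda+|z-x|$.

By reversibility, $G(z)$ is an average of terms $\mathbb E\chi((z+H(z)+\bar\varepsilon-x)/\lambda)$. Here $\bar\varepsilon$ is a mean of $p$ errors, and $H(z)$ is a mean of variables $X_t^z-z$ with $t\le2\Delta$. On $[z,z+m/\omega]$, define the smooth part by replacing $H$ with its Taylor polynomial at $z$. By Lemma 2, this changes the argument of $\chi$ by $O(\rho\lambda^{-1}\omega^{-\alpha})$ in every $L^q$. Either argument lies in the support of $\chi$ with probability at most $C(1+|z-x|/\lambda)^{-4}$. By Cauchy–Schwarz, $G$ has size $(1+|z-x|/\lambda)^{-2}$.

Since $\lambda\omega\ge N^\tau$, we have $(\min(1,\lambda)\omega)^{-m}\le\omega^{-\alpha}$ for large $m$. So the $m$-th differences of step $1/\omega$ of $\pi G\bar V$ and $\pi G$ have $L^2$ norms at most $C\lambda^{3/2}\omega^{-\alpha}$ and $C\lambda^{1/2}\omega^{-\alpha}$.

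The same bounds follow for the $L^2$ norms of their Fourier transforms on $\{\omega/4\le|\xi|\le3\omega\}$. For $\omega\ge4$, this set contains the spectra of $\psi$ and $\psi^\circ$. For $\omega\le2$, use the full $L^2$ norms instead. As $\alpha\ge\beta+1$, (18) is at most
$$C\bar e\,\lambda^{3/2}\omega^{1/2-\alpha}\le CN^{\tau}\big(\lambda^3\omega^{2\beta+1}/N\big)^{1/2}+CN^{3\tau/2}\delta^{(\alpha+2)/2}\le CN^{5\tau/2}h^{\alpha+2}.$$

There are $O(\log N)$ terms in (5). Lemma 4 applies with $d=\pi$ and $\mathsf s=N^{3\tau}h^{\alpha+2}$, and gives a risk of at most $CN^{6\tau}h^{2\alpha}$. Since $\tau$ is arbitrarily small, the upper bound follows.

#### 6.3.2 Lower bound

Theorem 2 applied to $f_\beta$ gives all the lower bounds except the one involving $h_4$. If $\beta-1/2$ is an integer, apply it with $\beta'<\beta$ arbitrarily close to $\beta$.

For the remaining bound, let $h=N^{-\tau}\sqrt\delta$. Let $Z$ be the stationary solution of $dZ=c(Z)dt+\sqrt2\,dW$, with the function $c$ fixed at the start of Section 6.2. Put
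$$F_\pm(z)=z\pm c_0h^{\alpha+2}\sin(z/h).$$
The processes $F_\pm(Z)$ have coefficients $b_\pm=(F_\pm''+cF_\pm')\circ F_\pm^{-1}$ and $\sigma_\pm=\sqrt2F_\pm'\circ F_\pm^{-1}$, which belong to $\Sigma$. Moreover,
$$b_\pm(x)=c(x)\mp c_0h^\alpha\sin(x/h)+O(h^{\alpha+1}),$$
so $\int_0^1(b_+-b_-)^2\asymp h^{2\alpha}$.

*The two error laws.* Choose a smooth odd function $\nu$ such that $\nu(t)-t$ has period $1$ and $\nu(t)=k$ whenever $|t-k|\le1/4$, $k\in\mathbb Z$. In the next two displays, $\pi$ is the usual constant. We have
$$e^{i\pi\nu(h\xi)}=\sum_kd_ke^{i\pi(2k+1)h\xi},$$
where the $d_k$ are real, rapidly decreasing and independent of $h$. The left side equals $1$ near $0$, so $\sum d_k=1$ and $\sum(2k+1)d_k=0$. Put
$$f_+=f_\beta,\qquad f^\circ=\sum_kd_kf_\beta(\cdot-\pi(2k+1)h).$$

By Lemma 3, the part of this sum with $|k|\le1/h$ equals $f_\beta\cdot(1+O(h^{1/2}))$, and so is positive. Normalise and centre it to obtain a density $f_-$. The truncation and both corrections are negligible, so $\|f_--f^\circ\|_1$ is negligible. The ratio $f_-^*/f_\beta^*$ has modulus $1+o(1)$ and derivative $o(1)$, uniformly. Thus $f_-\in\mathcal F$.

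*An exact identity.* If $g$ is integrable with spectrum in $[-1/(4h),1/(4h)]$, then
$$\int g(z)f_+(y-F_+(z))\,dz=\int g(z)f^\circ(y-F_-(z))\,dz. \tag{19}$$
Indeed, expand $e^{i\xi c_0h^{\alpha+2}\sin t}=\sum_k\mathsf j_k(\xi)e^{ikt}$. The Fourier transform of the left side is
$$f_\beta^*(\xi)\sum_k\mathsf j_k(\xi)\,g^*(\xi+k/h).$$
On the right side, the $k$-th term has two extra factors: $(-1)^k$, and the multiplier defining $f^\circ$. The term vanishes unless $|h\xi+k|\le1/4$. In that case the multiplier also equals $(-1)^k$, which proves (19).

*Conclusion.* Pass from $(F_+,f_+)$ to $(F_-,f_-)$ one observation at a time. At index $j$, let $g$ be the conditional density of $Z_{j\delta}$ given the other values of the sampled chain. Convolution with a band-limited kernel whose transform equals $1$ near zero approximates $g$ in $L^1$, to within $C_mh^m\|g^{(m)}\|_1$, by a function to which (19) applies.

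The $k$-th derivatives of the transition density of $Z$ at time $\delta$, in either variable, are bounded by $C_k\delta^{-k/2}$ times a Gaussian kernel (Friedman, 1964, Chapter 9). Hence $\mathbb E\|g^{(m)}\|_1\le C_m\delta^{-m/2}$.

The total variation distance between the two laws of the data is therefore at most
$$N\big(C_mN^{-\tau m}+\|f_--f^\circ\|_1\big),$$
which tends to zero for large $m$. The two-point bound gives $\mathcal R_N(\mathcal F)\ge h^{2\alpha}/C$. ∎

## A Additional proofs

### A.1 Proof of Lemma 1

(a) At the spectral value $\lambda\ge0$ of $-L$, the operator is multiplication by
$$-\sum_iF'(i/p)\Big/\sum_i\varpi(i/p),\qquad F(t)=\varpi(t)e^{-\lambda\Delta t}.$$
Every derivative of $F$ is bounded uniformly in $\lambda$, and $\int F'=0$. Poisson summation gives the bound $C_kp^{-k}$ for every $k$.

(b) Subtract from each group statistic its conditional mean given the initial state of the group. The differences are martingale differences, which gives the first term. The spectral gap gives the second.

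(c) The moment bounds follow from the Burkholder–Davis–Gundy and Rosenthal inequalities, together with reversibility when $t>0$. For the last bound, use
$$(1+|\bar Y-x|/\lambda)^{-2}\le(1+|X_0-x|/\lambda)^{-2}(1+D/\lambda)^2$$
and the boundedness of $\pi$. ∎

### A.2 Proof of Lemma 2

The first assertion is the usual estimate for stochastic flows (Kunita, 1990, Section 4.6). Each derivative of $X_t^z-z$ of order at most $r$, and the Hölder quotient of the last one, is a time integral plus an Itô integral. By induction and Gronwall's lemma, the integrands have bounded moments. This gives the factor $\sqrt t$.

It follows that $P_t$ is bounded on $C^\alpha$ for $t\le1$, so $u$ and $v$ are bounded in $C^\alpha$. Repeated use of $u''=(v-bu')/a$ bounds $u$ in $C^{\alpha+2}$. Dynkin's formula gives $\|u-\phi\|_\infty\le C\Delta$.

By interpolation, $u'-\phi'$ and $u''-\phi''$ tend to zero uniformly, and $\overline{\phi'}\phi''=i$. Taking imaginary parts in $\bar vu''=a|u''|^2+b\overline{u'}u''$ gives (1). ∎

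### A.3 Proof of Lemma 3

Membership in $\mathcal F$ is read from the characteristic function. The density is a multiple of $|y|^\nu\mathrm K_\nu(|y|)$, where $\mathrm K_\nu$ is the modified Bessel function and $\nu=(\beta-1)/2$. It is positive, and $|f_\beta^{(k)}|\le C_kf_\beta$ for $|y|\ge1/2$. It is Hölder of order $1/2$, because $\int|\xi|^{1/2}f_\beta^*<\infty$. These facts give the ratio bound, and also $f_\beta(y+t)\le Ce^{C|t|}f_\beta(y)$.

By Plancherel's identity, $x\mapsto f_\beta(\cdot-x)\in L^2(\mathbb R)$ is of class $C^s$ for every non-integer $s\le\beta-1/2$. The same then holds for $\chi f_\beta$. On the support of its translates by $|x|\le R$, we have $1/f_\beta\le Ce^{CR}$. The remaining part $(1-\chi)f_\beta$ has all its derivatives bounded by multiples of $f_\beta$. Assumption 4 follows. ∎

### A.4 Proof of Lemma 6

Let $\Theta(x)=\int_0^xa^{-1/2}$. In this coordinate, either generator has the form $\partial^2+d_1\partial+d_0$. By (11), $|d_0|+|d_1|\le C\mu(\Theta^{-1}\cdot)$. Its kernel solves
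$$\tilde k_t=\mathsf n_t+\int_0^t\mathsf n_{t-s}*\big((d_1\partial+d_0)\tilde k_s\big)\,ds .$$

Fix $1<\kappa'<\kappa''<\kappa$. We have $|\partial^j\mathsf n_t|\le Ct^{-j/2}\mathsf n_{\kappa't}$. On iteration, the time integrals are beta integrals and the series converges. This gives the same bound for $\partial^j\tilde k_t$, $j=0,1$.

Substitute once more, using $\mu(y)\le\mu(x)e^{|x-y|}$ and absorbing the exponential into the Gaussian. The result is the required bound for $\tilde k_t-\mathsf n_t$, with $\kappa''$ in place of $\kappa$. Finally,
$$k_t(x,y)=\tilde k_t(\Theta x,\Theta y)\,a(y)^{-1/2},\qquad\Theta x-\Theta y=(x-y)(1+O(\mu)),$$
and the mean value theorem transfers the bound to $k_t$.

For $P$, we have $d_0=0$, and $d_1,d_1'$ are bounded. Girsanov's and Itô's formulas give $\tilde k_3(x,y)\ge e^{-C-C|x-y|}\mathsf n_3(x-y)$, which implies the lower bound. ∎

### A.5 Proof of Lemma 7

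Let $\bar\Phi(x)=\mathbb E\Phi(x_1+\varepsilon_0-\varepsilon_1,\dots,x_l+\varepsilon_0-\varepsilon_l)$ and $\mathsf k=(f^*)'/f^*$. We use three functions:

- $\Phi_0=y_1\cdots y_l$, for which $\bar\Phi_0$ is a polynomial and $\bar\Phi_0(0)=\mathbb E\varepsilon_1^l$;
- $\Phi_1=e^{i\xi y_1}$, for which $\bar\Phi_1=|f^*(\xi)|^2e^{i\xi x_1}$;
- $\Phi_2=(iy_2-\mathsf k(\xi))e^{i\xi y_1}$, for which $\bar\Phi_2=|f^*(\xi)|^2\,ix_2e^{i\xi x_1}$.

Condition on the previous groups and on the initial state $z$ of the current one. Replace $b$ and $\sigma$ by $\tilde b$ and $\tilde\sigma$, their Taylor polynomials at $z$ multiplied by $\chi(\cdot-z)$. The errors are $O(|y-z|^\alpha)$ and $O(|y-z|^{\alpha+1})$. Driven by the same Brownian motion, the two solutions differ by $O(t^{(\alpha+2)/2})$ in every $L^q$.

The modified process at times $k^2t$ has the law of the solution of
$$dU=k^2\tilde b(U)\,dt+k\tilde\sigma(U)\,dW,\qquad U_0=z.$$
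This solution is smooth in the real parameter $k\in[0,m]$. By scaling, $\|\partial_k^jU_t\|_{L^q}\le Ct^{j/2}$ for $j\ge1$.

The alternating sum defining $\hat E$ differs from the value at $k=0$ by an $m$-th difference. That difference is $O(\delta^{m/2})$ for $\Phi_0$, and $O(|f^*|^2(\langle\xi\rangle\sqrt\delta)^m)$ for $\Phi_1$ and $\Phi_2$. In (b), $\langle\xi\rangle\sqrt\delta\le CN^{-\tau}$. So, for large $m$, the three conditional means are
$$\mathbb E\varepsilon_1^l+O(\delta^{(\alpha+2)/2}),\qquad|f^*|^2(1+o(1)),\qquad O(|f^*|^2\delta^{(\alpha+2)/2}),$$
uniformly in $z$ and $\xi$.

The remaining parts are averages of martingale differences with bounded moments. By Burkholder's inequality they are $O(N^{-1/2})$ in every $L^q$. This proves (a).

For $e^{i\xi y_1}$ and $iy_2e^{i\xi y_1}$, the same bound holds after differentiation in $\xi$. Hence it holds for suprema over unit intervals of $\xi$. By Markov's inequality and a union bound, both martingale parts are at most $N^{\tau-1/2}$ on $|\xi|\le2/h$, outside an event of negligible probability. Also,
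$$N^{\tau-1/2}h^{-2\beta-1}\le Ch_3^{\alpha-\beta}(h_3/\rho)^{3/2}\to0 .$$
Thus $|\hat E[\Phi_1]|\ge|f^*|^2/2$. Since $|\mathsf k|\le B$,
$$\Big|\frac{\hat E[iy_2e^{i\xi y_1}]}{\hat E[\Phi_1]}-\mathsf k(\xi)\Big|=\Big|\frac{\hat E[\Phi_2]}{\hat E[\Phi_1]}\Big|\le C\big(N^{\tau-1/2}\langle\xi\rangle^{2\beta}+\delta^{(\alpha+2)/2}\big).$$
Integrating from $0$ to $\xi$ proves (b). ∎

### A.6 Proof of Corollary 1

A Laplace variable of variance $s^2$ is conditionally Gaussian with variance $s^2E$, where $E$ is standard exponential. Outside an event of negligible probability, the mean of these exponentials exceeds $1/2$ in every block.

Hence, up to a negligible total variation error, the block means can be generated from data with $\mathcal N(0,s^2/2)$ errors, by averaging and adding independent noise. We may assume that the estimator is bounded by $B$. Theorem 2 holds for randomised estimators too, and applies to Gaussian errors with $\beta=\alpha+3/2>2$.

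The maximal risk is therefore at least $N^{-o(1)}\min(h_2,h_3')^{2\alpha}$, where $h_3'$ is $h_3$ computed with this larger $\beta$. For $\gamma<2/(\alpha+3)$, both $h_2$ and $h_3'$ exceed the Laplace value of $h_3$ by a positive power of $N$. Theorem 1 completes the proof. ∎
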